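# The Stability Radius of MASLA: Sharp Geometric Ergodicity under Nonsmooth Nonconvex Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ning (2025) proved that the Metropolis-adjusted subdifferential Langevin algorithm (MASLA) is geometrically ergodic for Lipschitz perturbations of a positive-definite quadratic potential. We replace the quadratic by any superlinear potential $f$, convex or not, whose gradient is Lipschitz and diverges at infinity. For every step size we determine the exact critical Lipschitz constant. Below it, every perturbation gives a geometrically ergodic chain. Above it, some smooth perturbation does not. For tails $\|x\|^p/p$ with $1<p<2$ and step size $\gamma$, this constant is infinite if $p>3/2$, equal to $\gamma/8$ if $p=3/2$, and zero if $p<3/2$. For Ning's class we obtain a necessary and sufficient condition on the step size. We also prove explicit convergence bounds from every initial point, both for that class and for nonsmooth log-concave targets without strong convexity. For strongly log-concave targets, the resulting spectral gap is optimal up to logarithms in high dimension.

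## 1 Introduction

Sampling from $\pi(x)\propto e^{-U(x)}$ by a Langevin method requires a derivative of $U$. When $U$ is nonsmooth, MASLA (Ning, 2025) uses a selection from a conservative field (Bolte and Pauwels, 2021) and applies a Metropolis–Hastings (MH) correction. For smooth $U$ and the exact gradient, it is the Metropolis-adjusted Langevin algorithm (MALA). The correction makes $\pi$ invariant, but it can also hold the chain in the tails for a long time.

**Nonsmooth and nonconvex perturbations.** Many potentials have the form $U=f+g$, where $f$ is smooth and confining and $g$ is only Lipschitz. Theorem 4.3 of Ning (2025) gives geometric ergodicity when $f(x)=\frac12x^\top Hx$ with $H\succ0$ and $\gamma<2/h_+$, where $h_+$ is the largest eigenvalue of $H$. It leaves open which other potentials $f$ tolerate such perturbations, whether the step-size range is sharp, and how fast the convergence is.

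**Related approaches.** Roberts and Tweedie (1996a) prove geometric ergodicity of MALA under a hypothesis on its acceptance region. Durmus and Moulines (2022) treat $C^2$ potentials whose Hessian is bounded by $L$ and is at least $mI_d$ outside a ball, for step sizes at most $\min\{m^3/(4L^4),1/d\}$. They also treat a class of smooth subquadratic potentials. Plecháč and Simpson (2019) study how MALA deteriorates as a perturbation oscillates on ever finer scales.

The closest quantitative result is due to Liu and Tong (2026). They assume that $f$ is convex with $L$-Lipschitz gradient, $g$ is $B$-Lipschitz, and $U$ is $m$-strongly convex. They obtain a spectral gap of order $m\gamma$ for $\gamma\lesssim1/(d(L^2/m+B^2))$, and leave the relaxation of this restriction open. In the smooth case $B=0$, Qin (2026) proves a gap of order $m/(Ld)$. Building on Lee, Shen and Tian (2021), that work also shows that this order is essentially optimal for a fixed step size.

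**Approach and contributions.** We compare the log MH ratio of the unperturbed potential with the largest amount that a perturbation can subtract from it. There are three contributions.

- **An exact stability radius.** Theorem 4.1 gives the critical Lipschitz constant for every admissible $f$ and every step size, without convexity.
- **Evaluation of the radius.** For convex $f$, Theorem 4.2 decides whether the radius is infinite by looking at one step of gradient descent. For Ning's class, geometric ergodicity holds if and only if $\gamma\le2/h_+$. For power tails there is a transition at exponent $3/2$.
- **Explicit rates.** Theorem 4.5 gives explicit constants from every initial point. It covers Ning's class for all $\gamma<2/h_+$. It also removes strong convexity and the extra factor $L/m$ from the result of Liu and Tong.

## 2 Motivation: what does the quadratic term provide?

The following calculation is informal and is made precise in Section 5.1. Take $d=1$, $f(x)=|x|^p/p$ with $1<p<2$, and a large $x>0$. The proposal moves a distance of about $\gamma x^{p-1}$. The curvature of $f$ along this move contributes about
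$$\tfrac12f''(x)(\gamma x^{p-1})^2=\tfrac12(p-1)\gamma^2x^{3p-4}$$
to the log MH ratio.

A $B$-Lipschitz perturbation can rise along the move and then reverse its slope near the endpoint. In this way it subtracts up to $2B\gamma x^{p-1}$. The two terms balance at $p=3/2$, so quadratic growth is more than is needed, while convexity alone is not enough. In general the Gaussian noise can change the ratio at the same order, and an exact criterion must account for it.

## 3 Lipschitz perturbations and the MASLA kernel

Throughout, $U:\mathbb R^d\to\mathbb R$ and $\beta:\mathbb R^d\to\mathbb R^d$ are Borel and locally bounded, and $e^{-U}$ is integrable. From $x$, MASLA proposes
$$Y=x-\gamma\beta(x)+\sqrt{2\gamma}\,Z,\qquad Z\sim\mathcal N(0,I_d),$$
whose density is $q_\gamma(x,\cdot)$. It accepts with probability $\alpha_\gamma(x,Y)=1\wedge e^{\ell(x,Y)}$, where
$$\ell(x,y)=U(x)-U(y)+\frac{\|y-x+\gamma\beta(x)\|^2-\|x-y+\gamma\beta(y)\|^2}{4\gamma}.\tag{3.1}$$
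With $p_\gamma=q_\gamma\alpha_\gamma$ and rejection probability $r_\gamma$, the kernel is
$$R_\gamma(x,dy)=p_\gamma(x,y)\,dy+r_\gamma(x)\,\delta_x(dy).$$
It is reversible with respect to $\pi$.

Write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\|\mu\|_V=\sup_{|\phi|\le V}|\int\phi\,d\mu|$. The kernel is *geometrically ergodic* if there are $\rho<1$ and a finite function $C$ such that $\mathrm{TV}(R_\gamma^n(x,\cdot),\pi)\le C(x)\rho^n$ for all $n$ and almost every $x$. It is *$V$-uniformly geometrically ergodic* if $\|R_\gamma^n(x,\cdot)-\pi\|_V\le CV(x)\rho^n$ for all $n$ and every $x$, with constants $C<\infty$ and $\rho<1$.

**Assumption (F).** The function $f$ is $C^1$ and $\nabla f$ is $L$-Lipschitz. As $\|x\|\to\infty$, both $f(x)/\|x\|$ and $\|\nabla f(x)\|$ tend to infinity.

For $0\le B<\infty$, let $\mathcal P_B$ be the set of pairs $(g,v)$ such that $g:\mathbb R^d\to\mathbb R$ is $B$-Lipschitz and $v:\mathbb R^d\to\mathbb R^d$ is Borel with $\|v\|\le B$. Each pair defines a kernel through
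$$U=f+g,\qquad\beta=\nabla f+v.\tag{3.2}$$
Under (F), $e^{-U}$ is integrable. Every Borel selection from a bounded conservative field for a Lipschitz $g$ is covered, for a suitable $B$. We do not require any relation between $v$ and $g$.

Let $Tx=x-\gamma\nabla f(x)$, and define
$$\ell_f(x,y)=f(x)-f(y)+\frac{\|y-Tx\|^2-\|x-Ty\|^2}{4\gamma},\qquad S(x)=\|x-Tx\|+\tfrac12\|x-T^2x\|.$$
Thus $\ell_f$ is the unperturbed log MH ratio. Under (F), $S(x)\ge\gamma\|\nabla f(x)\|\to\infty$.

**Definition 3.1 (Stability radius).** For $k\in\mathbb N$ and large $\|x\|$, set
$$\Lambda_k(x)=\max_{\|u\|\le k}\frac{\ell_f(x,Tx+u)}{S(x)},\qquad B_*(f,\gamma)=\lim_{k\to\infty}\ \liminf_{\|x\|\to\infty}\Lambda_k(x)\in[-\infty,\infty].$$
The limit exists because $\Lambda_k$ is nondecreasing in $k$.

## 4 Convergence guarantees

Full proofs of the results in this section are in Appendix A.

### 4.1 The exact threshold for geometric ergodicity

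**Theorem 4.1 (Stability radius of MASLA).** *Assume (F). Let $\gamma>0$, $B\ge0$ and $B_*=B_*(f,\gamma)$.*

1. *If $B<B_*$, then for every $(g,v)\in\mathcal P_B$ the kernel is $V$-uniformly geometrically ergodic, with $V=e^{s(U-\inf U)}$ for all sufficiently small $s>0$.*
2. *If $B>B_*$, there is a $B$-Lipschitz function $g\in C^\infty$, with $\nabla^2g(x)\to0$ at infinity, such that the kernel with $v=\nabla g$ is not geometrically ergodic.*
3. *If $B<-B_*$, then no pair in $\mathcal P_B$ gives a geometrically ergodic kernel.*

*In particular, MASLA is geometrically ergodic for all Lipschitz perturbations of $f$ if and only if $B_*(f,\gamma)=\infty$.*

The chain in part 2 is ordinary MALA, so the failure is not caused by nonsmoothness or by the selection.

**Proof outline.** Near $Tx$, a pair in $\mathcal P_B$ changes the log MH ratio by at most $BS(x)+O(1)$. If $B<B_*$, the ratio therefore remains large on a ball of fixed radius. Proposals in this ball lower $U$ by a large amount, which gives a drift inequality. If $B>B_*$, we construct one smooth perturbation that nearly attains the loss $BS(x)$ along a sequence of points. The rejection probability tends to one along that sequence.

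### 4.2 When is every Lipschitz perturbation admissible?

**Theorem 4.2 (A gradient-descent criterion).** *Let $f$ be convex and satisfy (F). Define*
$$\gamma_*=\inf\Big\{t\in(0,2/L):\ \lim_{\|x\|\to\infty}\big(\|\nabla f(x)\|-\|\nabla f(x-t\nabla f(x))\|\big)=\infty\Big\},$$
*with $\gamma_*=2/L$ if the set is empty. Then*
$$0\le B_*(f,\gamma)<\infty\quad\text{for }0<\gamma<\gamma_*,\qquad B_*(f,\gamma)=\infty\quad\text{for }\gamma_*<\gamma<2/L.$$

Thus, below $2/L$, it is the small step sizes that can be vulnerable to perturbations.

Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We call $f$ *strongly convex at large distances* if, for some $m>0$ and $c_0\ge0$,
$$D_f(x,y)\ge\tfrac m2\|x-y\|^2-c_0\qquad\text{for all }x,y.\tag{4.1}$$
This holds when the Hessian is bounded and is uniformly positive outside a ball, since a segment has bounded length inside that ball.

**Proposition 4.3 (Sharp step-size range).** *If $\nabla f$ is $L$-Lipschitz and (4.1) holds, then (F) holds and $B_*(f,\gamma)=\infty$ for $0<\gamma\le2/L$. If $f(x)=\frac12x^\top Hx$ with $H\succ0$, then $B_*(f,\gamma)=-\infty$ for $\gamma>2/h_+$.*

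*Consequently, for each target and selection in Theorem 4.3 of Ning (2025), MASLA is geometrically ergodic if and only if $\gamma\le2/h_+$.*

Below the endpoint, Ning's quadratic Lyapunov function can be kept, even for perturbations that are not Lipschitz.

**Proposition 4.4 (Unbounded fields).** *Suppose $\nabla f$ is $L$-Lipschitz, (4.1) holds and $0<\gamma<2/L$. In (3.2), let $g$ and $v$ be Borel and locally bounded, with $g(x)=o(\|x\|^2)$ and $v(x)=o(\|x\|)$. Then $r_\gamma(x)\to0$ at infinity, and $R_\gamma$ is $V$-uniformly geometrically ergodic with $V(x)=1+\|x\|^2$.*

### 4.3 Explicit convergence rates

Assumption (F) is not needed in this subsection. Set
$$D(x,y)=U(x)-U(y)-\langle\beta(y),x-y\rangle.$$
We use the inexact-oracle condition of Devolder, Glineur and Nesterov (2014): for some $M>0$ and $\delta_1,\delta_2\ge0$,
$$-\delta_1\le D(x,y)\le\tfrac M2\|x-y\|^2+\delta_2\qquad\text{for all }x,y.\tag{4.2}$$
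Let $C_P$ be the least constant such that $\mathrm{Var}_\pi\phi\le C_P\int\|\nabla\phi\|^2d\pi$ for all bounded Lipschitz $\phi$. Let $\mathrm{Gap}(R_\gamma)=1-\|R_\gamma\|_{L^2_0(\pi)}$ be the absolute spectral gap, where $L_0^2(\pi)$ is the mean-zero subspace.

**Theorem 4.5 (Explicit geometric ergodicity).** *Assume (4.2) and $0<\gamma<2/M$. Then $C_P<\infty$. Put*
$$\delta=\delta_1+\delta_2,\qquad\theta=1-\frac{\gamma M}2,\qquad\eta=\theta^de^{-\delta-\delta/(2\theta)},\qquad\rho=\Big(1+\frac{2\gamma\theta^2\eta}{2\gamma\theta^2+C_P}\Big)^{-1/2}.$$
*Then $\|R_\gamma\|_{L_0^2(\pi)}\le\rho<1$, and for every $x\in\mathbb R^d$ and $n\ge0$,*
$$\mathrm{TV}(R_\gamma^n(x,\cdot),\pi)\le\Big(1+\big[\eta\,(4\pi\gamma)^{d/2}\,\pi(x)\big]^{-1/2}\Big)\rho^n.\tag{4.3}$$

**Corollary 4.6 (Composite potentials).** *In (3.2), let $\nabla f$ be $L$-Lipschitz and $(g,v)\in\mathcal P_B$. In each case below, Theorem 4.5 applies for every $0<\gamma<2/L$, and the displayed bound holds for $\gamma\le1/(d(L+4B^2))$.*

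1. *If $U$ is convex and $\beta(x)\in\partial U(x)$ for all $x$, then*
$$\mathrm{Gap}(R_\gamma)\ge\frac{\gamma}{22(\gamma+2C_P)}.$$
2. *If $f$ is $m$-strongly convex, with no convexity assumption on $U$, then*
$$\mathrm{Gap}(R_\gamma)\ge\frac{m\gamma}{110}\,e^{-8B^2/m}.$$

If $U$ is $m$-strongly convex, then $m\le L$ and $C_P\le1/m$. At the largest of these step sizes, part 1 gives
$$\mathrm{Gap}(R_\gamma)\ge\frac m{66\,d\,(L+4B^2)}.$$
The term $dL$ is needed up to a logarithm in high dimension (Qin, 2026, Proposition 2.3). The next result shows that the nonsmooth term $dB^2$ is needed as well, up to a squared logarithm.

**Proposition 4.7 (Optimality of the nonsmooth term).** *Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $U(x)=\frac12\|x\|^2+B\|x'\|$ and $\beta\in\partial U$. If $J=(d-1)B^2$ satisfies $1\le\log J\le d-1$, then*
$$\sup_{\gamma>0}\mathrm{Gap}(R_\gamma)\le\frac{64\log^2J}{J}.$$

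## 5 Examples

### 5.1 Power tails and the exponent 3/2

Let $f(x)=(1+\|x\|^2)^{p/2}/p$ with $1<p<2$. This function satisfies (F), and for every $\gamma>0$ and every dimension,
$$B_*(f,\gamma)=\begin{cases}\infty,&p>3/2,\\ \gamma/8,&p=3/2,\\ 0,&p<3/2.\end{cases}\tag{5.1}$$

To prove this, write $x=t\xi$ with $\|\xi\|=1$, and $y=Tx+u$ with $\|u\|\le k$. The following estimates hold as $t\to\infty$, uniformly in $\xi$ and $u$. We have $x-y=\gamma t^{p-1}(\xi+o(1))$ and $S(x)\sim2\gamma t^{p-1}$. On the segment $[y,x]$,
$$\nabla^2f=t^{p-2}\big(I_d+(p-2)\xi\xi^\top+o(1)\big).$$
Hence $D_f(x,y)\sim\frac12(p-1)\gamma^2t^{3p-4}$ and $\|\nabla f(x)-\nabla f(y)\|=O(t^{2p-3})$. Both $4p-6$ and $2p-3$ are smaller than $3p-4$, so Lemma A.1 gives $\ell_f(x,y)\sim D_f(x,y)$. Therefore
$$\Lambda_k(x)\sim\tfrac14(p-1)\gamma\,t^{2p-3},$$
which proves (5.1).

At $p=3/2$, all $B$-Lipschitz perturbations give geometric ergodicity when $\gamma>8B$, and some do not when $\gamma<8B$.

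### 5.2 Regression with a singular design

Let $A$ be any nonzero matrix, $z$ a data vector, and $3/2<p<2$. Consider
$$U(x)=\tfrac12\|Ax-z\|^2+\sum_i|x_i|^p+g(x),$$
where $g$ is any Lipschitz function. Let $\beta$ be the gradient of the first two terms plus a bounded Borel field. Then MASLA is geometrically ergodic for every $\gamma<2/\|A\|_{\rm op}^2$.

Indeed, take $f(x)=\frac12\|Ax-z\|^2+\sum_i(\tau^2+x_i^2)^{p/2}$. Then $U-f$ is Lipschitz and $\beta-\nabla f$ is bounded. We may take $L=\|A\|_{\rm op}^2+p\tau^{p-2}$, which is below $2/\gamma$ for large $\tau$. Moreover $\nabla^2f(x)\succeq c(1+\|x\|)^{p-2}I_d$, and $\|\nabla f(x)\|\ge c\|x\|^{p-1}$ for large $\|x\|$. The quantity $\Psi_t$ in (A.9) is thus at least $c_t\|x\|^{2p-3}$ for large $\|x\|$. So $\gamma_*=0$, and Theorems 4.2 and 4.1 apply.

The Bayesian lasso potential $\frac12\|Ax-z\|^2+\tau\|x\|_1$, with $\tau>0$ and subgradient drift, is covered for the same step sizes by Corollary 4.6(1). Here too $A$ may be singular.

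## 6 Conclusion

The number $B_*(f,\gamma)$ is the exact threshold for the Lipschitz perturbations that MASLA tolerates. Tolerance of all such perturbations extends well beyond quadratics, and for power tails it ends at exponent $3/2$. Approximate convexity in the sense of (4.2) gives explicit rates from every initial point. We do not decide the boundary case $B=B_*$ in Theorem 4.1, or $\gamma=\gamma_*$ in Theorem 4.2.

## Appendix A Mathematical background and full proofs

### A.1 Background and basic estimates

We use the following known results.

**Drift criterion.** In the setting of Section 3, $R_\gamma$ is irreducible and aperiodic, and closed balls are small sets (Ning, 2025, Appendix B). Suppose $V\ge1$ is finite and Borel, $R_\gamma V$ is locally bounded, and $\limsup_{\|x\|\to\infty}R_\gamma V(x)/V(x)<1$. Then $R_\gamma$ is $V$-uniformly geometrically ergodic (Douc et al., 2018, Theorem 15.2.4).

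**Kirszbraun's theorem.** A $1$-Lipschitz map from a subset of any Hilbert space into $\mathbb R^d$ has a $1$-Lipschitz extension to the whole space (Valentine, 1945).

**Poincaré constants.** Every log-concave density has $C_P<\infty$ (Bobkov, 1999). An $m$-strongly convex potential has $C_P\le1/m$ (Brascamp and Lieb, 1976). Changing the potential by a function of oscillation at most $c$ multiplies $C_P$ by at most $e^c$ (Holley and Stroock, 1987).

**Lemma A.1 (The log MH ratio).** *With $w=y-x+\gamma\beta(x)$ and $\Delta=\beta(x)-\beta(y)$,*
$$\ell(x,y)=D(x,y)-\tfrac\gamma4\|\Delta\|^2+\tfrac12\langle\Delta,w\rangle.$$

**Proof.** Let $\Sigma=\beta(x)+\beta(y)$. Since $x-y+\gamma\beta(y)=\gamma\Sigma-w$, equation (3.1) gives
$$\ell(x,y)=U(x)-U(y)-\tfrac\gamma4\|\Sigma\|^2+\tfrac12\langle\Sigma,w\rangle.$$
Now substitute $U(x)-U(y)=D(x,y)+\langle\beta(y),\gamma\beta(x)-w\rangle$. ∎

**Lemma A.2 (Approximate cocoercivity; cf. Devolder et al., 2014).** *Under (4.2),*
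$$D(x,y)\ge\frac{\|\beta(x)-\beta(y)\|^2}{2M}-\delta_1-\delta_2.$$

**Proof.** For $z=x-\Delta/M$,
$$-\delta_1\le D(z,y)=D(x,y)+\langle\Delta,z-x\rangle+D(z,x)\le D(x,y)-\frac{\|\Delta\|^2}{2M}+\delta_2.\qquad∎$$

Both lemmas apply in particular to $(U,\beta)=(f,\nabla f)$. In the next lemma, the obstruction in part 1 and the use of a power of $1/\pi$ in part 2 go back to Roberts and Tweedie (1996b).

**Lemma A.3 (Rejection and drift).**

1. *If $\operatorname{ess\,sup}r_\gamma=1$, then $R_\gamma$ is not geometrically ergodic.*
2. *Let $U$ be bounded below, $0<s<1$ and $V=e^{s(U-\inf U)}$. For all $x$ and $t\ge0$,*
$$\frac{R_\gamma V(x)}{V(x)}\le s+(1-s)^{-d/2}-(1-e^{-st})\,\mathbb P(\ell(x,Y)\ge t).\tag{A.1}$$

**Proof.** Since $\pi$ has no atoms, $\mathrm{TV}(R_\gamma^n(x,\cdot),\pi)\ge r_\gamma(x)^n$. Geometric ergodicity at rate $\rho$ therefore forces $r_\gamma\le\rho$ almost everywhere. This proves part 1.

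For part 2, abbreviate $\ell=\ell(x,Y)$ and $\alpha=1\wedge e^\ell$. By (3.1), $U(Y)-U(x)\le\|Z\|^2/2-\ell$. Since $\alpha e^{-s\ell}\le1$,
$$1-\alpha+\alpha e^{s(U(Y)-U(x))}\le\big(1-\alpha+\alpha e^{-s\ell}\big)+\big(e^{s\|Z\|^2/2}-1\big).$$
If $\ell\ge0$, the first bracket equals $e^{-s\ell}$. If $\ell<0$, it equals $1-\alpha+\alpha^{1-s}$, which is at most $1+s$ because $\alpha^{1-s}\le(1-s)\alpha+s$. It is thus always at most $1+s-(1-e^{-st})\mathbf 1_{\{\ell\ge t\}}$. Take expectations and use $\mathbb Ee^{s\|Z\|^2/2}=(1-s)^{-d/2}$. ∎

**Lemma A.4 (Perturbation and displacement).** *Let $\nabla f$ be $L$-Lipschitz, $(g,v)\in\mathcal P_B$ and $\|u\|,\|u'\|\le k$. Put $y=Tx+u$. Then*
$$\ell(x,y)=\ell_f(x,y)+g(x)-g(Tx)-\tfrac12\langle v(y),x-T^2x\rangle+O_k(1),\tag{A.2}$$
$$|\ell(x,y)-\ell_f(x,y)|\le BS(x)+O_k(1),\tag{A.3}$$
$$|\ell_f(x,Tx+u)-\ell_f(x,Tx+u')|\le\frac{3+\gamma L}\gamma S(x)\|u-u'\|+O_k(1).\tag{A.4}$$
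*The error terms are bounded in terms of $k,\gamma,L,B$ only.*

**Proof.** Expanding (3.1) gives, for arbitrary $g$ and $v$,
$$\begin{aligned}\ell(x,y)-\ell_f(x,y)={}&g(x)-g(y)+\tfrac12\langle v(x),y-Tx\rangle-\tfrac12\langle v(y),x-Ty\rangle\\&+\tfrac\gamma4\big(\|v(x)\|^2-\|v(y)\|^2\big).\end{aligned}\tag{A.5}$$
The map $T$ is $(1+\gamma L)$-Lipschitz, so $\|Ty-T^2x\|\le(1+\gamma L)k$. Also $|g(y)-g(Tx)|\le Bk$. This proves (A.2), and (A.3) follows.

Expanding $f(y)$ about $Tx$, and $\|x-Ty\|^2$ about $x-T^2x$, gives
$$\ell_f(x,y)=\ell_f(x,Tx)-\langle\nabla f(Tx),u\rangle+\frac1{2\gamma}\langle x-T^2x,\,Ty-T^2x\rangle+O_k(1).$$
We have $\gamma\|\nabla f(Tx)\|=\|Tx-T^2x\|\le2S(x)$ and $\|x-T^2x\|\le2S(x)$. Subtracting the expansions for $u$ and $u'$ proves (A.4). ∎

### A.2 Proof of Theorem 4.1

**Part 1.** Choose $\varepsilon>0$ and $k$ such that $\Lambda_k(x)\ge B+3\varepsilon$ for all large $\|x\|$. Let $u_x$ attain the maximum defining $\Lambda_k(x)$, and put $\varrho=\varepsilon\gamma/(3+\gamma L)$. By (A.3) and (A.4), for all large $\|x\|$,
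$$\ell(x,Tx+u)\ge2\varepsilon S(x)-O(1)\ge\varepsilon S(x)\qquad\text{whenever }\|u-u_x\|\le\varrho.$$
The density of $Y-Tx=-\gamma v(x)+\sqrt{2\gamma}Z$ has a positive lower bound on $\{\|u\|\le k+\varrho\}$, uniformly in $x$. Hence there is $c>0$ with $\mathbb P(\ell(x,Y)\ge\varepsilon S(x))\ge c$ for all large $\|x\|$. Since $S(x)\to\infty$, inequality (A.1) gives
$$\limsup_{\|x\|\to\infty}\frac{R_\gamma V(x)}{V(x)}\le s+(1-s)^{-d/2}-c,$$
which is less than one for small $s$. By (A.1), $R_\gamma V$ is also locally bounded. The drift criterion applies.

**A sequence of bad points.** For every real $K>B_*$, Definition 3.1 provides points $x_n$ with
$$\|x_n\|\ge n,\qquad\Lambda_n(x_n)<K.\tag{A.6}$$
These properties survive passing to a subsequence and relabelling.

**Part 3.** Choose $K\in(B_*,-B)$. By continuity, $\Lambda_n<K$ on an open neighbourhood $E_n\subset\{\|x\|>n-1\}$ of $x_n$. For $x\in E_n$ and $\|u\|\le k\le n$, (A.3) gives
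$$\ell(x,Tx+u)\le(K+B)S(x)+O_k(1).$$
Since $K+B<0$, it follows that
$$\limsup_{n\to\infty}\ \sup_{x\in E_n}(1-r_\gamma(x))\le\mathbb P\big(\gamma B+\sqrt{2\gamma}\|Z\|>k\big).$$
Let $k\to\infty$ and apply Lemma A.3(1).

**Part 2.** If $B_*<0$, take $g=0$ and use part 3 with $B=0$. Otherwise choose $0\le B_*<K<B'<B$. Take $x_n$ as in (A.6) and set $y_n=Tx_n$.

*Step 1: $\|y_n\|\to\infty$.* If not, pass to a subsequence on which $y_n$ is bounded and $x_n/\|x_n\|\to\xi$. Then $S(x_n)\sim\frac32\|x_n\|$. Uniformly for $y$ in bounded sets,
$$\ell_f(x_n,y)=a_n+\frac{\langle x_n,Ty\rangle}{2\gamma}+O(1),\qquad a_n=f(x_n)-\frac{\|x_n\|^2}{4\gamma}.\tag{A.7}$$
Every fixed $y$ satisfies $\|y-y_n\|\le n$ for large $n$. So (A.6) implies
$$\limsup_{n\to\infty}\frac{a_n}{\|x_n\|}+\frac{\langle\xi,Ty\rangle}{2\gamma}\le\frac{3K}2\qquad\text{for every }y.\tag{A.8}$$

Suppose first that $\sup_y\langle\xi,Ty\rangle=\infty$. Then $a_n/\|x_n\|\to-\infty$. By (A.7), $\Lambda_k(x_n)\to-\infty$ for every $k$, which contradicts $B_*\ge0$.

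Suppose instead that $\langle\xi,Ty\rangle\le C$ for all $y$. Taking $y=t\xi$ gives $\frac d{dt}f(t\xi)\ge(t-C)/\gamma$, and so $f(t\xi)\ge t^2/(2\gamma)-O(t)$. Since $\nabla f$ grows at most linearly, $f(x_n)=f(\|x_n\|\xi)+o(\|x_n\|^2)$. Hence $a_n\ge(1-o(1))\|x_n\|^2/(4\gamma)$, which contradicts (A.8).

*Step 2: construction of $g$.* Choose unit vectors $\xi_n,\zeta_n$ with
$$\langle\xi_n,x_n-y_n\rangle=\|x_n-y_n\|,\qquad\langle\zeta_n,x_n-Ty_n\rangle=\|x_n-Ty_n\|.$$
Pass to a subsequence on which $\xi_n\to\xi$ and $\zeta_n\to\zeta$. Put $\varepsilon=(B-B')/(2B')$.

Take a smooth $\chi_0:\mathbb R\to[0,1]$ with $|\chi_0'|\le1$, equal to one on $(-\infty,0]$ and to zero on $[2,\infty)$. Set $\chi(t)=\chi_0(\varepsilon\log t)$ and $\chi(0)=1$. Then $\chi=1$ on $[0,1]$, $\chi=0$ on $[e^{2/\varepsilon},\infty)$, and $|t\chi'(t)|\le\varepsilon$.

The quantities $\|x_n\|$, $\|y_n\|$ and $\|x_n-y_n\|$ all tend to infinity. We can therefore choose a further subsequence inductively so that, after relabelling, the balls
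$$W_n=\{z:\|z-y_n\|\le ne^{2/\varepsilon}\}$$
are disjoint, satisfy $W_n\subset\{\|z\|\ge n\}$, and contain none of the points $x_j$. Define
$$g(z)=-B'\langle\xi,z\rangle+B'\sum_{n\ge1}\langle\xi+\zeta,\,z-y_n\rangle\,\chi\big(\|z-y_n\|/n\big).$$
The sum is locally finite, so $g$ is smooth. Outside the balls, $\nabla g=-B'\xi$. On $W_n$, with $t=\|z-y_n\|/n$,
$$\big\|\nabla g(z)-B'\big[\chi(t)\zeta-(1-\chi(t))\xi\big]\big\|\le2B'|t\chi'(t)|\le B-B'.$$
Thus $\|\nabla g\|\le B$ everywhere. By scaling, $\nabla^2g=O(1/n)$ on $W_n$, so $\nabla^2g\to0$ at infinity.

*Step 3: rejection.* We have $g(x_n)-g(y_n)=-B'\langle\xi,x_n-y_n\rangle$, and $\nabla g(y_n+u)=B'\zeta$ for $\|u\|\le n$. Fix $k$. By (A.2) and (A.6), uniformly for $\|u\|\le k$,
$$\begin{aligned}\ell(x_n,y_n+u)&\le KS(x_n)-B'\langle\xi,x_n-y_n\rangle-\tfrac{B'}2\langle\zeta,x_n-Ty_n\rangle+O_k(1)\\&=(K-B'+o(1))\,S(x_n)\longrightarrow-\infty.\end{aligned}$$
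As in part 3, this gives $r_\gamma(x_n)\to1$. Since $U$ and $\beta$ are continuous, dominated convergence shows that $r_\gamma$ is continuous. Hence $\operatorname{ess\,sup}r_\gamma=1$, and Lemma A.3(1) completes the proof. ∎

### A.3 Evaluation of the stability radius

In this subsection write $b=\nabla f$, $G=\|b(x)\|$ and $T_tx=x-tb(x)$.

**Proof of Theorem 4.2.** For large $\|x\|$, define
$$\Psi_t(x)=\langle b(x)-b(T_tx),\,b(x)\rangle/G.$$
By convexity, $\Psi_t(x)$ is nonnegative and nondecreasing in $t\ge0$. Adding the inequalities of Lemma A.2 for both orders of the two points gives $\|b(x)-b(T_tx)\|^2\le LtG\Psi_t(x)$. Hence
$$G^2-\|b(T_tx)\|^2\ge(2-Lt)G\Psi_t(x).$$
For $0<t<2/L$ this implies $\|b(T_tx)\|\le G$. Together with the Cauchy–Schwarz inequality, it gives
$$(1-Lt/2)\,\Psi_t(x)\le G-\|b(T_tx)\|\le\Psi_t(x).\tag{A.9}$$
So $t$ belongs to the set defining $\gamma_*$ exactly when $\Psi_t\to\infty$.

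For $\gamma<2/L$ we also obtain $\gamma G\le S(x)\le2\gamma G$. Lemmas A.1 and A.2 give
$$\ell_f(x,Tx)\ge(1-\gamma L/2)\,D_f(x,Tx)\ge0,\tag{A.10}$$
so $B_*\ge0$.

We need one more observation. For fixed $y$, the function $h=D_f(\cdot,y)$ is convex and nonnegative, and its gradient $b-b(y)$ is $L$-Lipschitz. Therefore
$$\|\nabla h(z)\|^2\le2Lh(z),\qquad h(z+u)\le2h(z)+L\|u\|^2.\tag{A.11}$$
The first bound is Lemma A.2. The second follows from the first and from $h(z+u)\le h(z)+\|\nabla h(z)\|\|u\|+L\|u\|^2/2$.

*The case $\gamma_*<\gamma<2/L$.* Choose $t<\gamma$ with $\Psi_t\to\infty$. By (A.10), it suffices to show that $D_f(x,Tx)/G\to\infty$.

Suppose instead that $D_f(x,Tx)\le KG$ along a sequence tending to infinity. Let $h=D_f(\cdot,Tx)$. By convexity, $h\le KG$ on the segment $[Tx,x]$. Put $\varepsilon=(\gamma-t)/2$ and $x'=T_\varepsilon x$. By (A.11),
$$\|b(x')-b(x)\|=\|\nabla h(x')-\nabla h(x)\|=O(\sqrt G).$$
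In particular $\|b(x')\|\sim G$, and so $\|x'\|\to\infty$.

For $\tau\in[-\varepsilon,t+\varepsilon]$, the point $x'-\tau b(x)$ lies on the segment, and $x'-\tau b(x')$ is within $O(\sqrt G)$ of it. By (A.11), the convex function $\varphi(\tau)=h(x'-\tau b(x'))$ takes values in $[0,CG]$ on this interval, with $C$ independent of $x$. Consequently
$$\|b(x')\|\,\Psi_t(x')=\varphi'(t)-\varphi'(0)\le2CG/\varepsilon.$$
Thus $\Psi_t(x')$ stays bounded, a contradiction.

*The case $\gamma<\gamma_*$.* Choose $t\in(\gamma,\gamma_*)$. There is $K$ such that $\Psi_t(x)\le K$ along a sequence tending to infinity. For such $x$, let $h=D_f(\cdot,x)$. Then
$$h(T_tx)=G\int_0^t\Psi_\tau(x)\,d\tau\le tKG.$$
Let $y=Tx+u$ with $\|u\|\le k$, and put $\lambda=(t-\gamma)/\gamma$. Then $y+\lambda(y-x)=T_tx+tu/\gamma$. Convexity, nonnegativity of $h$ and (A.11) give
$$D_f(x,y)=-h(y)+\langle\nabla h(y),y-x\rangle\le\frac{h(y+\lambda(y-x))}\lambda\le\frac{2tKG}\lambda+O_k(1).$$
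Maximizing over $\Delta$ in Lemma A.1 gives $\ell_f(x,y)\le D_f(x,y)+k^2/(4\gamma)$. Since $S(x)\ge\gamma G$, we conclude that $B_*\le2tK/(t-\gamma)<\infty$. ∎

**Proof of Proposition 4.3.** Adding (4.1) for both orders of the points gives
$$\langle b(x)-b(y),x-y\rangle\ge m\|x-y\|^2-2c_0,\qquad\text{hence}\quad\|b(x)-b(y)\|\ge m\|x-y\|-\sqrt{2mc_0}.\tag{A.12}$$
Taking $y=0$ in (4.1) and (A.12) proves (F). Lemma A.2 gives
$$\|b(x)-b(y)\|^2\le2L\big(D_f(x,y)+c_0\big).\tag{A.13}$$

Let $\gamma\le2/L$. By Lemma A.1 and (A.13),
$$\ell_f(x,Tx+u)\ge-c_0+\tfrac12\langle b(x)-b(Tx+u),u\rangle\ge-c_0+\tfrac12\langle b(x)-b(Tx),u\rangle-\tfrac L2\|u\|^2.$$
Choose $u$ of length $k$ in the direction of $b(x)-b(Tx)$. By (A.12), the right side is at least $km\gamma G/2-O_k(1)$. Also $\|b(Tx)\|\le3G$, so $S(x)\le3\gamma G$. Thus $\liminf\Lambda_k\ge km/6$, and $B_*=\infty$.

For a quadratic, $\ell_f(x,y)=\frac\gamma4(\|Hx\|^2-\|Hy\|^2)$. Let $x=t\xi$, where $\xi$ is a unit eigenvector for $h_+$. For $\|u\|\le k$,
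$$\ell_f(x,Tx+u)=\tfrac\gamma4h_+^2\big(1-(1-\gamma h_+)^2\big)t^2+O_k(t),\qquad S(x)=O(t).$$
If $\gamma>2/h_+$, the leading coefficient is negative, so $B_*=-\infty$. The last assertion follows from Theorem 4.1 with $L=h_+$. ∎

**Proof of Proposition 4.4.** By (4.1), $U$ grows quadratically, so $e^{-U}$ is integrable. Fix a value of $Z$. As $\|x\|\to\infty$ we have $Y=Tx+o(\|x\|)$, and (A.12) gives $\|x-Y\|\ge(\gamma m-o(1))\|x\|$. By Lemma A.1, (A.13) and (4.1), there is $c>0$ with
$$\ell_f(x,Y)\ge(1-\gamma L/2)D_f(x,Y)-o(\|x\|^2)\ge(c-o(1))\|x\|^2.$$
Since $Y=O(\|x\|)$ and $g,v$ are locally bounded, every term on the right of (A.5) is $o(\|x\|^2)$. Hence $\ell(x,Y)\to\infty$, and dominated convergence gives $r_\gamma(x)\to0$.

Adding (A.13) for both orders gives $\|b(x)-b(0)\|^2\le L\langle b(x)-b(0),x\rangle+2Lc_0$. With (A.12), this yields
$$\|Tx-T0\|^2\le\big(1-m\gamma(2-\gamma L)\big)\|x\|^2+O(1).$$
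Thus $\limsup\mathbb EV(Y)/V(x)<1$. As in Ning (2025), the bound $R_\gamma V(x)\le\mathbb EV(Y)+r_\gamma(x)V(x)$ now verifies the drift criterion. ∎

### A.4 Explicit rates and their optimality

**Proof of Theorem 4.5.** The function $\bar U(x)=\sup_y\{U(y)+\langle\beta(y),x-y\rangle\}$ is convex and satisfies $U\le\bar U\le U+\delta_1$. Hence $C_P<\infty$.

*Step 1: a lower bound for accepted moves.* By Lemmas A.1 and A.2, with $w=y-x+\gamma\beta(x)$,
$$\ell(x,y)\ge-\delta+\frac\theta{2M}\|\Delta\|^2+\frac12\langle\Delta,w\rangle\ge-\delta-\frac{M\|w\|^2}{8\theta}.$$
The right side is nonpositive, and $\frac1{4\gamma}+\frac M{8\theta}=\frac1{4\gamma\theta}$. Therefore
$$p_\gamma(x,y)\ge e^{-\delta}(4\pi\gamma)^{-d/2}\exp\Big(-\frac{\|w\|^2}{4\gamma\theta}\Big).\tag{A.14}$$

*Step 2: replacing the discontinuous proposal mean.* We use Lipschitz extension to obtain a Lipschitz approximation. This is a classical device; see Benyamini and Lindenstrauss (2000, Chapter 2).

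Let $F(x)=x-2\beta(x)/M$. Lemma A.2 gives $\langle\Delta,x-y\rangle\ge\|\Delta\|^2/M-2\delta$, and so
$$\|F(x)-F(y)\|^2\le\|x-y\|^2+8\delta/M.$$
Let $(e_x)_{x\in\mathbb R^d}$ be an orthonormal family in a Hilbert space $\mathcal H$, and put $c=2\sqrt{\delta/M}$. The map $(x,ce_x)\mapsto F(x)$ is $1$-Lipschitz on a subset of $\mathbb R^d\oplus\mathcal H$. Extend it by Kirszbraun's theorem, and let $\tilde F(x)$ be its value at $(x,0)$. Then $\tilde F$ is $1$-Lipschitz and $\|\tilde F-F\|\le c$.

The map $\mu(x)=\theta x+(1-\theta)\tilde F(x)$ is also $1$-Lipschitz. It is within $(1-\theta)c$ of $x-\gamma\beta(x)=\theta x+(1-\theta)F(x)$. Convexity of the squared norm gives
$$\|w\|^2\le\frac{\|y-\mu(x)\|^2}\theta+(1-\theta)c^2=\frac{\|y-\mu(x)\|^2}\theta+2\gamma\delta.$$
Substituting in (A.14), we obtain
$$p_\gamma(x,y)\,dy\ge\eta\,Q(x,dy),\qquad Q(x,\cdot)=\mathcal N(\mu(x),\sigma^2I_d),\quad\sigma^2=2\gamma\theta^2.\tag{A.15}$$

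*Step 3: contraction in $L^2$.* We adapt the smoothing argument of Andrieu and Power (2026), centring at $R_\gamma\phi$ so as to control the absolute gap. Let $\phi$ be bounded with $\pi(\phi)=0$, and set
$$A_1^2=\int\mathrm{Var}_{Q(x,\cdot)}(\phi)\,\pi(dx),\qquad A_2=\|Q\phi-R_\gamma\phi\|_2.$$
By invariance and (A.15),
$$\|\phi\|_2^2-\|R_\gamma\phi\|_2^2=\iint\big(\phi(y)-R_\gamma\phi(x)\big)^2R_\gamma(x,dy)\,\pi(dx)\ge\eta\,(A_1^2+A_2^2).$$
Write $Q\phi=\Phi\circ\mu$, where $\Phi(z)=\mathbb E\phi(z+\sigma Z)$. Then
$$\nabla\Phi(z)=\sigma^{-1}\,\mathbb E\big[Z\,(\phi(z+\sigma Z)-\Phi(z))\big].$$
Cauchy–Schwarz in each direction gives $\|\nabla\Phi(z)\|^2\le\sigma^{-2}\mathrm{Var}\,\phi(z+\sigma Z)$. Since $\mu$ is $1$-Lipschitz, the Poincaré inequality yields $\mathrm{Var}_\pi(Q\phi)\le C_PA_1^2/\sigma^2$. As $R_\gamma\phi$ has mean zero,
$$\|R_\gamma\phi\|_2^2\le\Big(\frac{\sqrt{C_P}}\sigma A_1+A_2\Big)^2\le\frac{1+C_P/\sigma^2}\eta\big(\|\phi\|_2^2-\|R_\gamma\phi\|_2^2\big).$$
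Rearranging gives $\|R_\gamma\phi\|_2\le\rho\|\phi\|_2$. This extends to $L_0^2(\pi)$ by density.

*Step 4: arbitrary initial points.* Fix $x$. Write $r=r_\gamma(x)$, $\nu(dy)=p_\gamma(x,y)\,dy/(1-r)$ and $W=(4\pi\gamma)^{-d/2}/\pi(x)$. By (A.15), $1-r\ge\eta$. Hence
$$\rho\ge(1+\eta)^{-1/2}\ge1-\eta/2\ge(1+r)/2.$$
Since $p_\gamma(x,y)/\pi(y)\le q_\gamma(y,x)/\pi(x)\le W$, we have $\|d\nu/d\pi-1\|_2^2\le W/(1-r)$. Decomposing at the first acceptance gives
$$R_\gamma^n(x,\cdot)=r^n\delta_x+(1-r)\sum_{j=0}^{n-1}r^j\,\nu R_\gamma^{n-1-j}.$$
By reversibility and Step 3,
$$\mathrm{TV}(R_\gamma^n(x,\cdot),\pi)\le r^n+\frac{\sqrt{W(1-r)}}2\cdot\frac{\rho^n}{\rho-r}\le\big(1+\sqrt{W/\eta}\big)\rho^n.$$
This is (4.3). ∎

**Proof of Corollary 4.6.** Put $t=\|x-y\|$. Then $|D(x,y)-D_f(x,y)|\le2Bt$. The upper bound in (4.2) therefore holds for every $M>L$, with $\delta_2=2B^2/(M-L)$. The lower bound holds with $\delta_1=0$ in case 1. In case 2 it holds with $\delta_1=2B^2/m$, because $D\ge mt^2/2-2Bt$. Given $\gamma<2/L$, choose $M\in(L,2/\gamma)$ to apply Theorem 4.5.

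For the displayed bounds take $M=L+4B^2$ and $\delta_2=1/2$, which is also valid when $B=0$. If $\gamma\le1/(Md)$, then $\theta\ge1/2$ and $\theta^d\ge1/2$. Since $1-(1+a)^{-1/2}\ge a/4$ on $[0,1]$,
$$\mathrm{Gap}(R_\gamma)\ge\frac{e^{-2\delta_1}\,\gamma}{8e\,(\gamma+2C_P)}.\tag{A.16}$$
As $8e<22$, this proves part 1.

In case 2 we also have $D\ge mt^2/4-4B^2/m$. The function
$$x\mapsto\sup_y\big\{U(y)+\langle\beta(y),x-y\rangle+\tfrac m4\|x-y\|^2\big\}$$
is thus $(m/2)$-strongly convex and lies between $U$ and $U+4B^2/m$. Hence $C_P\le(2/m)e^{4B^2/m}$. Since $\gamma\le1/m$, we get $\gamma+2C_P\le(5/m)e^{4B^2/m}$, and (A.16) proves part 2. ∎

**Proof of Proposition 4.7.** For every nonconstant $\phi\in L^2(\pi)$, the gap is at most $\mathbb E_\pi(\phi(X_1)-\phi(X_0))^2/(2\,\mathrm{Var}_\pi\phi)$. The first coordinate is standard Gaussian under $\pi$, and its proposed increment has second moment $\gamma^2+2\gamma$. Taking $\phi(x)=x_1$ gives
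$$\mathrm{Gap}(R_\gamma)\le\min\{1,\gamma+\gamma^2/2\}\le2\gamma.$$
This proves the bound when $\gamma\le32\log^2J/J$.

For larger $\gamma$, we use
$$1-r_\gamma(x)\le I(x):=\int e^{U(x)-U(y)}q_\gamma(y,x)\,dy.$$
The function $I$ is continuous by dominated convergence. Testing with indicators of balls shrinking to the origin therefore gives $\mathrm{Gap}(R_\gamma)\le I(0)$.

Since $\langle y,\beta(y)\rangle=\|y\|^2+B\|y'\|$, we have
$$U(y)+\frac{\|y-\gamma\beta(y)\|^2}{4\gamma}\ge\frac{\|y\|^2}{4\gamma}+\frac B2\|y'\|.$$
Let $d'=d-1$, $Z'\sim\mathcal N(0,I_{d'})$ and $t=B\sqrt{\gamma/(2d')}$. Using $\|Z'\|\ge\|Z'\|_1/\sqrt{d'}$, we obtain
$$I(0)\le\mathbb Ee^{-B\sqrt{\gamma/2}\,\|Z'\|}\le\big(\mathbb Ee^{-t|Z'_1|}\big)^{d'}.$$
The density of $|Z_1'|$ is at most one, so
$$\mathbb Ee^{-t|Z'_1|}\le\frac{1-e^{-t}}t\le\frac1{1+t/2},$$
where the last inequality is equivalent to $\tanh(t/2)\le t/2$.

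Put $a=(\log J)/d'\le1$. The condition $\gamma>32\log^2J/J$ gives $t/2\ge2a$. Since $1+2a\ge e^a$ on $[0,1]$, it follows that $I(0)\le e^{-ad'}=1/J$. This completes the proof. ∎
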